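# Optimal Attitude Tracking under a Bound on the Sensitivity to Vector Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—Attitude controllers built on the cross product between measured and desired vectors are slow near a half-turn error. This note asks whether another controller can be faster without being more sensitive to the measurements. The initial attitude is uniformly distributed, and sensitivity is described by a kernel that bounds the response of the angular velocity to changes in the measured vectors. First, for kernels whose linear loop does not overshoot, the distribution of the error angle is bounded over all nonlinear, time-varying and dynamic laws. Then, the cross-product law is shown to maximize the probability of meeting every tolerance at every time if and only if the weighted vectors are isotropic and the linear loop does not overshoot. For isotropic vectors and a memoryless kernel, no other static error feedback is optimal. For arbitrary vectors and a memoryless kernel, the best tail exponent is determined, and the cross-product law misses it by the condition number of the weight matrix. Lastly, consequences are drawn for torque controllers with known inertia and isotropic vectors.

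## I. Introduction

Feedback of the weighted cross product $z$ between measured and desired directions is a basic tool of attitude control [2], [3]. Espíndola and Tang [1] build their controllers around the reference velocity $\omega_d-\lambda z$ and describe convergence through the almost semiglobal exponential stability of [4]. This notion sets aside some initial attitudes, as topology requires [5], but it does not say how many remain far from the target at a given time. Work on improving the transient falls into two groups. The first modifies the law, through steeper error functions or gains near half-turns [6], [7], hybrid switching [4], [8], or a reference shifted according to the initial state [9]. These modifications raise the sensitivity to the measurements, often without bound. The second optimizes an integral cost along each trajectory, with no constraint on sensitivity [10], [11]. The closest quantitative work is [7], where the memoryless error dynamics is solved in closed form and particular laws are compared. Geometric decay of the measure of unsettled states appears as a stability notion in [12], and penalizing the sensitivity of a feedback goes back to [13]. No sharp bound over all attitude control laws of a given sensitivity seems to have been reported.

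This note proves such a bound and determines when the cross product attains it. The initial attitude is uniformly distributed, and Section II defines sensitivity through a kernel. Section III proves the bound for non-overshooting kernels, by combining a comparison principle with the isodiametric inequality on the quaternion sphere. Section IV shows that the cross-product law is optimal exactly when the weighted vectors are isotropic and the kernel is non-overshooting. For memoryless kernels, it also proves uniqueness among static error feedbacks in the isotropic case, and finds the best tail exponent for arbitrary vectors. Section V treats a proportional-derivative controller and the nonadaptive controller of [1], both with known inertia and isotropic vectors. Section VI concludes, and Appendix A proves a technical lemma.

## II. Preliminaries

### A. Notations

The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $S(a)b=a\times b$. Unit quaternions $q=[q_0,q_v^T]^T$ form the sphere $\mathcal S^3$, with product $\otimes$, identity $\hat1$ and spherical distance $\operatorname{dist}\in[0,\pi]$. Vectors are identified with pure quaternions. The unit mass at $h$ is $\delta_h$. For a measure $\mu$ on $[0,\infty)$,
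$$(\mu*f)(t)=\int_{[0,t]}f(t-s)\,\mu(ds).$$
Differential relations are understood almost everywhere.

### B. Rigid-Body Model and Measurements

The attitude $R\in SO(3)$ and the angular velocity $\omega$ of a body with inertia $M$ obey
$$\dot R=RS(\omega),\qquad M\dot\omega=S(M\omega)\omega+\tau. \tag{1}$$
The reference satisfies $\dot R_d=R_dS(\omega_d)$, with $\omega_d$ of class $C^1$. Let $u:=\omega-\omega_d$, and let $\vartheta\in[0,\pi]$ be the rotation angle of $R_e:=RR_d^T$. Since $\dot R_e=R_eS(R_du)$, a continuous quaternion lift $q$ of $R_e$ satisfies
$$\dot q=\tfrac12\,q\otimes(R_du). \tag{2}$$

Known inertial unit vectors $r_1,\dots,r_n$ give measurements $v_i=R^Tr_i$, with desired values $v_{d_i}=R_d^Tr_i$. For weights $k_i>0$, define
$$z=\sum_i k_iS(v_i)v_{d_i},\qquad W=-\sum_i k_iS^2(r_i),\qquad \|v-v'\|_k^2=\sum_i k_i\|v_i-v_i'\|^2. \tag{3}$$

Two assumptions are used throughout.

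- **Assumption A1:** The $r_i$ are not all collinear, so that $W>0$. The weights are scaled so that the eigenvalues of $W$ satisfy $1=w_1\ge w_2\ge w_3$. Corresponding orthonormal eigenvectors are denoted by $a_1,a_2,a_3$.
- **Assumption A2:** $R(0)$ has the uniform (Haar) distribution. Hence
$$\mathbb P(\vartheta(0)\le s)=F(s):=\frac{s-\sin s}{\pi},\qquad 0\le s\le\pi. \tag{4}$$

The scaling in A1 loses no generality, because a common factor can be moved into the gain. The measurements are called *isotropic* if $W=I_3$, as for three orthogonal vectors with $k_i=1/2$. Two vectors alone are never isotropic. An orthonormal triad can be computed from them, and the isotropic results then apply with sensitivity measured relative to that triad.

### C. Control Laws and Their Sensitivity

Let $\mu\ne0$ be a nonnegative Borel measure on $[0,\infty)$, finite on bounded sets. It is called the *kernel*.

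**Definition 2.1 (Sensitivity class):** A *control law* assigns a locally bounded Borel signal $u$ to the measurements $v(\cdot)$ of each continuous attitude path. It belongs to $\mathcal U(\mu)$ if, for any two paths,
$$\|u(t)-u'(t)\|\le\big(\mu*\|v-v'\|_k\big)(t),\qquad t\ge0. \tag{5}$$
It is *optimal* if, in closed loop, it maximizes $\mathbb P(\vartheta(t)\le\rho)$ over $\mathcal U(\mu)$ for all $t\ge0$ and all $\rho\in(0,\pi)$ simultaneously.

A law represents the whole loop cut open at the vector sensors. It may contain observers, actuators, gyro feedback and the second equation of (1), with fixed initial states. It may be nonlinear and time-varying, it may use the entire reference, and $\|u\|$ is not constrained. For $\mu=\lambda\delta_0$, condition (5) describes memoryless laws with Lipschitz constant $\lambda$.

The *cross-product law* is
$$u=-R_d^T(\mu*\zeta),\qquad \zeta:=R_dz. \tag{6}$$
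For $\mu=\lambda\delta_0$ it reads $\omega=\omega_d-\lambda z$, the reference velocity of [1]. Lemma 3.1 shows that (6) belongs to $\mathcal U(\mu)$. Comparing $R_e\equiv I_3$ with a small constant rotation about $a_1$ shows that no smaller multiple of $\mu$ would do.

Two scalar equations are associated with the kernel:
$$\dot\phi_\kappa=-\kappa\,\mu*\phi_\kappa,\quad\phi_\kappa(0)=1;\qquad\qquad \dot\psi=-\mu*\sin\psi,\quad\psi(0)=s. \tag{7}$$
The solution of the second is written $\psi(t;s)$. The kernel is *non-overshooting* if $\phi_1(t)\ge0$ for all $t\ge0$. Every kernel $\lambda\delta_0$ has this property. A delay $\lambda\delta_h$ has it exactly when $\lambda h\le1/e$ [14, Ch. 2].

## III. A Bound for All Control Laws

The facts needed below are collected in one lemma, proved in Appendix A.

**Lemma 3.1 (Properties of the error dynamics):**

1) Let $q,q'$ solve (2) with inputs $u,u'$. Put $p=q\otimes q'^{-1}$ and $d=\operatorname{dist}(q,q')$. Then
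$$\|v-v'\|_k=2(p_v^TWp_v)^{1/2}\le2\sin d,\qquad|\dot d|\le\tfrac12\|u-u'\|. \tag{8}$$
If $W=I_3$, then $\|v-v'\|_k=\|R_e-R_e'\|_F/\sqrt2$.

2) Every law in $\mathcal U(\mu)$ gives a unique closed-loop solution $q$ on $[0,\infty)$, continuous in $q(0)$. The path $-q$ is also a solution, and any two solutions satisfy
$$|\dot d|\le\mu*\sin d. \tag{9}$$

3) One has $\zeta=2(q_0I_3-S(q_v))Wq_v$ and
$$\|\zeta-\zeta'\|\le\|W^{-1/2}(\zeta-\zeta')\|\le\|v-v'\|_k. \tag{10}$$

4) If $u=-\lambda z+\sigma$, then $q=y/\|y\|$, where $y(0)=q(0)$ and
$$\dot y=-\lambda\operatorname{diag}(0,W)\,y+\tfrac12\,y\otimes(R_d\sigma). \tag{11}$$

5) Let $\mu$ be non-overshooting. If a locally absolutely continuous function $\xi$ satisfies $\dot\xi\ge-\mu*\sin\xi$ and $\xi(0)\ge s$, then $\xi(t)\ge\psi(t;s)$ for all $t\ge0$.

The geometric ingredient is due to Schmidt [15]; see [16] for a modern proof that includes the equality case.

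**Lemma 3.2 (Isodiametric inequality):** Let $0<D<\pi$. A closed set $A\subset\mathcal S^3$ of diameter at most $D$ has at most the volume of a spherical cap of radius $D/2$. Equality holds only if $A$ is such a cap.

For a non-overshooting kernel, item 5) of Lemma 3.1 shows that the continuous map $s\mapsto\psi(t;s)$ is nondecreasing. It fixes $0$ and $\pi$. For $\rho\in(0,\pi)$ one may therefore define
$$\rho_t:=\max\{s\in[0,\pi]:\psi(t;s)\le\rho\}\in(0,\pi).$$

**Theorem 3.3 (Universal bound):** Let A1–A2 hold and let $\mu$ be non-overshooting. For every reference, every law in $\mathcal U(\mu)$, every $t\ge0$ and every $\rho\in(0,\pi)$,
$$\mathbb P(\vartheta(t)\le\rho)\le F(\rho_t). \tag{12}$$

*Proof:* Consider the closed set
$$A=\{q(0)\in\mathcal S^3:\operatorname{dist}(q(t),\hat1)\le\rho/2\}. \tag{13}$$
Since $-q$ is a solution whenever $q$ is, the event $\vartheta(t)\le\rho$ lifts to the disjoint union $A\cup(-A)$. Its probability is twice the normalized volume of $A$.

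Any two solutions starting in $A$ satisfy $d(t)\le\rho$. By (9), $\dot d\ge-\mu*\sin d$, so item 5) of Lemma 3.1 gives
$$\psi(t;d(0))\le d(t)\le\rho.$$
Hence $d(0)\le\rho_t$, and $A$ has diameter at most $\rho_t<\pi$. By Lemma 3.2, its volume is at most that of a cap of radius $\rho_t/2$. Centered at $\hat1$, this cap represents the rotations with angle at most $\rho_t$. Equation (4) gives (12). $\square$

**Remark 3.4 (Kernels with overshoot):** A weaker bound needs no condition on $\phi_1$. Suppose that $\int e^{-\nu s}\mu(ds)\le\nu$ for some $\nu>0$. By (9), $\frac{d}{dt}(\pi-d)\le\mu*(\pi-d)$, and $e^{\nu t}$ is a supersolution of this inequality. Thus $A$ has diameter at most $\pi-(\pi-\rho)e^{-\nu t}$, and every law in $\mathcal U(\mu)$ satisfies $\mathbb P(\vartheta(t)>\rho)\ge(1-\rho/\pi)e^{-\nu t}$.

## IV. Optimality of the Cross-Product Law

### A. A necessary and sufficient condition

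**Theorem 4.1 (Optimality):** Let A1–A2 hold, and fix any reference and kernel. The law (6) is optimal in $\mathcal U(\mu)$ if and only if $W=I_3$ and $\mu$ is non-overshooting. In that case it attains equality in (12).

*Proof:* Sufficiency is proved first, followed by the necessity of each condition.

*Sufficiency.* Let $W=I_3$, so that $\zeta=2q_0q_v$. For $R_e=\exp(\psi S(a))$ with a fixed unit vector $a$, this gives $\zeta=a\sin\psi$. The closed-loop solution under (6) is therefore
$$R_e(t)=\exp\big(\psi(t;\vartheta(0))\,S(a)\big), \tag{14}$$
where $a$ is the initial error axis. If $\mu$ is non-overshooting, then $\psi\in[0,\pi]$ and $\vartheta=\psi$. Hence $\vartheta(t)\le\rho$ exactly when $\vartheta(0)\le\rho_t$. This is equality in (12).

*Necessity of $W=I_3$.* Suppose that $W\ne I_3$. Consider the laws
$$u=-R_d^T\big(\mu*BW^{-1}\zeta\big),\qquad B\in\{W,\;W^{1/2}\}.$$
Both belong to $\mathcal U(\mu)$ by (10), and $B=W$ gives (6). Choose $T$ so that
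$$m:=\int_0^T\mu([0,t])\,dt\in(0,1/3].$$
The integral is continuous in $T$ and unbounded, so $m$ can be made arbitrarily small.

Compare any solution with the solution $q'\equiv\hat1$. By (9), $|d(t)-d(0)|\le m\max_{[0,T]}d$ on $[0,T]$. This gives $\max_{[0,T]}d\le d(0)/(1-m)$, and then $d(T)\ge d(0)/2$. Consequently $\vartheta(T)\le\rho$ implies $\vartheta(0)\le2\rho$.

The time-$T$ map is smooth. In the coordinates $R_e=\exp S(x)$, the linearized loop is $\dot x=-\mu*Bx$. The Jacobian determinant at $x=0$ is thus $\prod_j\phi_{b_j}(T)$, where $b_j$ are the eigenvalues of $B$. From (7), $\phi_b(T)=1-bm+O(m^2)$. A change of variables gives
$$\lim_{\rho\to0}\frac{\mathbb P(\vartheta(T)\le\rho)}{F(\rho)}=1+m\operatorname{tr}B+O(m^2).$$
Since $0<W\le I_3$ and $W\ne I_3$, one has $\operatorname{tr}W^{1/2}>\operatorname{tr}W$. Hence (6) is not optimal.

*Necessity of no overshoot.* Suppose that $W=I_3$ and that $\phi_1$ takes a negative value. By continuity, so does $\phi_\kappa$ for some $\kappa\in(0,1)$. Let $T$ be its first zero. Then $0\le\phi_\kappa\le1$ on $[0,T]$.

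Give $\mathbb R^{3\times3}$ the norm $\|\cdot\|_F/\sqrt2$. The derivative of $x\mapsto\exp S(x)$ at zero is an isometry, so $f(\exp S(x)):=\kappa x$ is 1-Lipschitz on some ball $\|x\|\le\bar\rho$. By Kirszbraun's theorem [17], a Lipschitz map from a subset of one Euclidean space into another extends with the same constant. Extend $f$ in this way.

The law $u=-R_d^T(\mu*f(R_e))$ belongs to $\mathcal U(\mu)$. For $\|x(0)\|\le\bar\rho$, its solution on $[0,T]$ is $x(t)=\phi_\kappa(t)x(0)$. It therefore achieves
$$\mathbb P(\vartheta(T)=0)\ge F(\bar\rho)>0.$$

Under (6), formula (14) remains valid. The function $s\mapsto\psi(T;s)$ is real analytic, by the analytic implicit function theorem applied to the integral form of (7). It is not constant, since it fixes $0$ and $\pi$. It thus takes values in $2\pi\mathbb Z$ at only finitely many points of $[0,\pi]$, and $\mathbb P(\vartheta(T)=0)=0$. The other law is strictly better at time $T$ for all small $\rho$. $\square$

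Define the settling time $T_\rho=\inf\{t\ge0:\vartheta(s)\le\rho\text{ for all }s\ge t\}$.

**Corollary 4.2 (Costs and settling time):** Let $W=I_3$ and let $\mu$ be non-overshooting. In place of A2, allow any initial distribution whose Haar density is a nonincreasing function of $\vartheta(0)$. Then (6) minimizes over $\mathcal U(\mu)$:

(i) $\mathbb P(T_\rho>t)$, for all $t\ge0$ and $\rho\in(0,\pi)$;

(ii) $\mathbb E\int_0^\infty\ell(t,\vartheta(t))\,dt$, for every nonnegative Borel function $\ell$ that is nondecreasing in $\vartheta$.

*Proof:* For any law, the initial errors that lead to $\vartheta(t)\le\rho$ form a set of Haar measure at most $F(\rho_t)$. Among such sets, the ball $\vartheta(0)\le\rho_t$ has the largest probability under a nonincreasing density. This ball is the set produced by (6). Hence (6) makes $\vartheta(t)$ stochastically smallest at each $t$, which proves (ii).

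For (i), every law satisfies $\mathbb P(T_\rho>t)\ge\mathbb P(\vartheta(t)>\rho)$. Equality holds for (6), because $\psi$ is nonincreasing in time. $\square$

**Remark 4.3 (Memoryless laws):** For $\mu=\lambda\delta_0$, one has $\rho_t=2\arctan(e^{\lambda t}\tan(\rho/2))$. Under A2 and $W=I_3$, the smallest possible probability of missing the tolerance is
$$1-F(\rho_t)\sim\frac4\pi\cot\frac\rho2\;e^{-\lambda t},\qquad t\to\infty. \tag{15}$$
Integration by parts gives $\mathbb E\ln\tan(\vartheta(0)/2)=1$. The smallest possible mean settling time is therefore
$$\frac1\lambda\Big(1+\ln\frac2\rho+o(1)\Big),\qquad\rho\to0.$$
A random dither independent of $R(0)$ cannot improve either quantity, since Theorem 3.3 applies to each realization.

### B. Uniqueness

**Theorem 4.4 (Uniqueness among static error feedbacks):** Let A2 hold, $W=I_3$ and $\mu=\lambda\delta_0$. If a law $u=R_d^Tf(R_e)$ is optimal in $\mathcal U(\mu)$, then $u=-\lambda z$.

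*Proof:* Rescale time so that $\lambda=1$. Then $f$ is 1-Lipschitz for $\|\cdot\|_F/\sqrt2$. Let $\Phi_t$ be the closed-loop flow on $\mathcal S^3$, and fix $\rho\in(0,\pi)$.

By Theorem 4.1, equality holds in (12). By Lemma 3.2, the set (13) is then a cap of radius $\rho_t/2$, with some center $c_t$. Its points lie within $\rho/2+O(t)$ of $\hat1$, so $c_t=\hat1+O(t)$. Along a sequence $t\downarrow0$, write the vector part of $c_t$ as $-\frac t2c(\rho)+o(t)$.

For a unit vector $a$, let $q_a=[\cos\frac\rho2,\;a^T\sin\frac\rho2]^T$ and $Q=\exp(\rho S(a))$. The point $\Phi_{-t}(q_a)$ lies on the boundary of the cap, so $c_t^T\Phi_{-t}(q_a)=\cos(\rho_t/2)$. Expanding to first order, with $\rho_t=\rho+t\sin\rho+o(t)$, gives
$$a^Tf(Q)=a^Tc(\rho)-\sin\rho. \tag{16}$$

Adding (16) for $a$ and $-a$ yields $a^T(f(Q)-f(Q^T))=-2\sin\rho$. The Lipschitz bound gives $\|f(Q)-f(Q^T)\|\le2\sin\rho$. Hence $f(Q)-f(Q^T)=-2a\sin\rho$. The Lipschitz function $h:=f+\zeta$ therefore satisfies
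$$h(Q^T)=h(Q),\qquad a^T\big(h(Q)-c(\rho)\big)=0. \tag{17}$$

The skew-symmetric part of $Q$ is $S(\zeta(Q))$, and it is orthogonal to the symmetric part. Squaring the Lipschitz bound for the pairs $(Q,Q'^T)$ and $(Q^T,Q')$ thus gives, for both signs,
$$\|h-h'\mp(\zeta+\zeta')\|^2\le\|\zeta+\zeta'\|^2+\tfrac12\|Q-Q'\|_F^2.$$
It follows that $|(\zeta+\zeta')^T(h-h')|\le\frac14\|Q-Q'\|_F^2$. Consequently $a^T\dot h=0$ along every smooth curve in the region $0<\vartheta<\pi$.

Differentiating the second identity in (17) along curves with fixed $\rho$ now gives $\dot a^T(h-c(\rho))=0$. Together with (17), this shows $h=c(\rho)$. Along radial curves, $a^T\,dc/d\rho=0$ for every $a$, so $c$ is constant. Hence $f=-\zeta+c$.

If $c\ne0$, then $I_3$ is not an equilibrium, and some $\Phi_s$ moves a small ball $\vartheta\le\rho$ off itself. Then $\mathbb P(\vartheta(t)\le\rho)+\mathbb P(\vartheta(t+s)\le\rho)\le1$ for all $t$. Both terms tend to one for an optimal law, so $c=0$. $\square$

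### C. Anisotropic measurements

For $W\ne I_3$, the tail of the cross-product law is governed by the most weakly measured axis. The best achievable tail is governed by the most strongly measured one.

**Theorem 4.5 (Sharp tail exponent):** Let A1–A2 hold and let $\mu=\lambda\delta_0$.

(i) For $\rho\in(0,\pi)$ and $\varrho(t):=\cot(\rho/2)e^{-\lambda w_3t}$, the law (6) satisfies
$$\tfrac2\pi\arctan\varrho(t)\le\mathbb P(\vartheta(t)>\rho)\le\tfrac4\pi\varrho(t).$$

(ii) Every law in $\mathcal U(\mu)$ satisfies $\liminf_{t\to\infty}e^{\lambda t}\,\mathbb P(\vartheta(t)>\rho)\ge\frac4\pi\cot\frac\rho2$.

(iii) For each $\nu\in(0,\lambda)$, some smooth law $u=R_d^Tf(R_e)$ in $\mathcal U(\mu)$ makes $R_e=I_3$ locally exponentially stable and satisfies $\mathbb P(\vartheta(t)>\rho)\le C_\rho e^{-\nu t}$ for every $\rho\in(0,\pi)$, with a constant $C_\rho$.

*Proof:* By (11), the Rodrigues vector $g=q_v/q_0$ satisfies $g(t)=e^{-\lambda Wt}g(0)$, which is the closed-form solution of [7]. Also $\|g\|=\tan(\vartheta/2)$. The variable $a_3^Tg(0)$ has the standard Cauchy distribution, and this gives the lower bound in (i). Conversely, $\vartheta(t)>\rho$ implies $|q_0(0)|<\varrho(t)$. A coordinate of a uniform point on $\mathcal S^3$ has density at most $2/\pi$, which gives the upper bound. Item (ii) follows from (12) and (15).

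For (iii), start from the model flow (11) with $\lambda=1$, $\sigma=0$ and $W$ replaced by $W'=\operatorname{diag}(1+2\epsilon,1+\epsilon,1)$, where $\epsilon>0$. Its equilibria in $SO(3)$ are $I_3$ and three half-turns $Q_j$. Elsewhere it strictly decreases $q_v^TW'q_v$.

Near $Q_j$, use coordinates $R_e=\exp(S(x))Q_j$. The linearization is symmetric, with eigenvalues $w_j'$ and $w_j'-w_l'$, $l\ne j$. It is therefore within $2\epsilon$ of a rank-one orthogonal projector $n_jn_j^T$.

Conjugate the flow by a diffeomorphism that is the identity outside the three balls $\|x\|<1$ and has the form $x\mapsto O_j(\|x\|)x$ inside them. Here $O_j$ is a smooth path of rotations, constant near $0$ and equal to $I_3$ near $1$, with $O_j(0)n_j=a_1$. This map preserves Haar measure, whose density is radial in $x$. Write the new flow as $\dot R_e=R_eS(f_0(R_e))$.

By (8), $\|v-v'\|_k$ induces a Riemannian metric in which a tangent vector $x$ at $Q_j$ has length $(x^TWx)^{1/2}$. Moreover,
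$$\|Df_0(Q_j)x\|\le|a_1^Tx|+2\epsilon\|x\|\le\big(1+2\epsilon/\sqrt{w_3}\big)(x^TWx)^{1/2}.$$
Fix $\lambda'\in(\nu,\lambda)$, and choose $\epsilon$ so that $\nu(1+2\epsilon/\sqrt{w_3})<\lambda'$.

For small $\eta>0$, take a smooth $\chi:SO(3)\to[\eta,1]$ that equals $1$ near each $Q_j$, equals $\eta$ outside the balls $\|x\|<\eta$, and satisfies $\|x\|\,\|\nabla\chi\|\le\eta$. A slowly varying function of $\ln\|x\|$ has these properties. Put $f=\nu\chi f_0$.

Since $f_0=O(\|x\|)$ near $Q_j$, one has $\sup\|f\|=O(\eta)$. For small $\eta$, the product rule also shows that $f$ is $\lambda'$-Lipschitz in the Riemannian metric. The measurements embed $SO(3)$ as a compact manifold. Hence there is $s_0>0$, independent of $\eta$, such that the Riemannian distance is at most $(\lambda/\lambda')\|v-v'\|_k$ whenever $\|v-v'\|_k\le s_0$. Condition (5) follows for these pairs. It follows for all other pairs once $2\sup\|f\|\le\lambda s_0$.

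The closed loop is a time change of the conjugated flow, so $I_3$ is locally exponentially stable. It suffices to treat $\rho<1$, for which the ball $\vartheta\le\rho$ is forward invariant and unaffected by the conjugation. The closure of $\{\vartheta>\rho,\ \chi\ne1\}$ is compact and contains no equilibrium. The conjugated function $q_v^TW'q_v$ decreases there at a rate bounded away from zero, so every solution spends at most a fixed time $T_0$ in this set.

If $\vartheta(t)>\rho$, the model flow has therefore run for a time at least $\nu(t-T_0)$ without entering the ball. The upper bound in (i), applied to the model flow, gives
$$\mathbb P(\vartheta(t)>\rho)\le\tfrac4\pi\cot(\rho/2)\,e^{-\nu(t-T_0)},\qquad t\ge T_0.\qquad\square$$

**Remark 4.6 (Choice of weights):** The supremum of the tail exponents is $\lambda w_1$, whereas the cross-product law achieves $\lambda w_3$. Giving $W$ distinct eigenvalues, which isolates the undesired equilibria, thus costs a factor $w_1/w_3$. For the vectors and weights simulated in [1], this factor is $(2\sqrt3+1)/(2\sqrt3-1)\approx1.81$. The law in (iii) serves to prove sharpness and is not proposed as a design, because its local rate is small and $C_\rho$ is large.

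## V. Torque-Level Controllers

Kernels with memory make Theorem 4.1 applicable to the full dynamics (1). For $k_p,k_d>0$, consider
$$\tau=-S(M\omega)\omega+M\big(\dot\omega_d-S(\omega_d)u-k_du+f(t,v)\big), \tag{18}$$
where $f$ is continuous and $\|f(t,v)-f(t,v')\|\le k_p\|v-v'\|_k$.

**Corollary 5.1 (Proportional-derivative control):** Let A2 hold and $W=I_3$. Let $M>0$ be known, the gyro exact, and $\omega(0)=\omega_d(0)$. Among the controllers (18), the choice $f=-k_pz$ maximizes $\mathbb P(\vartheta(t)\le\rho)$ for all $t$ and $\rho$ if and only if $k_d^2\ge4k_p$.

*Proof:* Equations (1) and (18) give $\frac d{dt}(R_du)=-k_dR_du+R_df$, with $u(0)=0$. Each controller thus defines a law in $\mathcal U(\mu)$ for $\mu(ds)=k_pe^{-k_ds}ds$, and $f=-k_pz$ gives (6). Here $\ddot\phi_1+k_d\dot\phi_1+k_p\phi_1=0$ and $\dot\phi_1(0)=0$, so $\phi_1\ge0$ exactly when $k_d^2\ge4k_p$. Theorem 4.1 gives sufficiency. Its proof also gives necessity, because the competing law constructed there has the form (18). $\square$

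Consider now a biased gyro, corrected by an observer with error $\tilde b$, so that $\hat\omega=\omega-\tilde b$ is available. Put
$$J=\sum_ik_iS^T(v_{d_i})S(v_i),\qquad\omega_r=\omega_d-\lambda z,$$
$$\dot{\hat\omega}_r=\dot\omega_d-\lambda J(\hat\omega-\omega_d)-\lambda S(z)\omega_d.$$
With a scalar damping gain $k_c$, the nonadaptive controller of [1] is
$$\tau=M\dot{\hat\omega}_r-S(M\hat\omega)\omega_r-k_c(\hat\omega-\omega_r)-(\alpha_1I_3+\alpha_2J^T)z. \tag{19}$$

**Theorem 5.2 (Approach to the optimum with a biased gyro):** Let $W=I_3$. Fix $M$, $\lambda>0$, $\alpha_1,\alpha_2\ge0$, $\omega(0)$ and a bounded $\omega_d$. There are constants $C$ and $k_*$ with the following property. If $k_c\ge k_*$, $\int_0^\infty\|\tilde b\|\,dt\le\beta$ and $\vartheta(0)<\pi$, then the solution of (1), (19) satisfies
$$\sup_{t\ge0}\Big|\vartheta(t)-2\arctan\Big(e^{-\lambda t}\tan\frac{\vartheta(0)}2\Big)\Big|\le\frac{C\,(k_c^{-1}+\beta)}{\cos(\vartheta(0)/2)}. \tag{20}$$

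*Proof:* As computed in [1, Eq. (22)], $\sigma=\omega-\omega_r$ satisfies
$$M\dot\sigma=S(M\omega)\sigma-k_c\sigma+G\tilde b-(\alpha_1I_3+\alpha_2J^T)z,$$
where $G=k_cI_3-S(\omega_r)M+\lambda MJ$. The quantities $J$, $\omega_r$ and $\sigma(0)$ are bounded independently of $k_c$ and $R(0)$. The first term on the right does not contribute to the derivative of $(\sigma^TM\sigma)^{1/2}$. Integrating this derivative gives, for $k_c\ge1$ and a constant $C_1$,
$$I(t):=\int_0^t\|\sigma\|\,ds\le\frac{C_1}{k_c}\Big(1+\int_0^t\|z\|\,ds\Big)+C_1\beta.$$

Since $W=I_3$, one has $\|z\|=\sin\vartheta$ and $\dot\vartheta\le-\lambda\sin\vartheta+\|\sigma\|$. Therefore $\lambda\int_0^t\|z\|\,ds\le\pi+I(t)$. For $k_c\ge k_*:=\max\{1,2C_1/\lambda\}$, it follows that $I(t)\le\varepsilon:=C_2(k_c^{-1}+\beta)$ for all $t$, with a constant $C_2$.

Let $y$ solve (11), and let $y^*$ solve it with $\sigma=0$. The norm of $y$ is nonincreasing and the unforced flow is nonexpansive, so variation of constants gives $\|y-y^*\|\le\varepsilon/2$. Also $\|y^*\|\ge|q_0(0)|=\cos(\vartheta(0)/2)$. The normalized vectors hence differ by at most $\varepsilon/\cos(\vartheta(0)/2)$, and their rotation angles differ by at most $\pi$ times this amount. This is (20). $\square$

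**Remark 5.3 (Role of the observer):** Under its filter-gain condition, the observer of [1, Theorem 3.2] gives $\beta=\|\tilde b(0)\|/\lambda_o$, where $\lambda_o$ is its convergence rate. As $k_c\to\infty$ and $\beta\to0$, the error of (19) converges in probability to the optimal error of Remark 4.3, uniformly in time. It is not claimed that (19) belongs to $\mathcal U(\lambda\delta_0)$ at finite gains.

## VI. Conclusion

Attitude control laws were compared at equal sensitivity to the vector measurements, from a uniformly distributed initial attitude. The cross-product law is optimal at all times and tolerances exactly when the measurements are isotropic and its linear loop does not overshoot. In that case, neither nonlinearity, time variation nor dither improves the error distribution within the same sensitivity bound. For memoryless laws, uniqueness among static error feedbacks was proved for isotropic measurements, and the best tail exponent was found for arbitrary measurements. The exact finite-time optimum for anisotropic measurements or overshooting kernels remains open.

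## Appendix A: Proof of Lemma 3.1

1) The quaternion $p$ represents $R_eR_e'^T=RR'^T$, and $p_0=\cos d$. The Rodrigues formula gives
$$\|v_i-v_i'\|^2=\|r_i-RR'^Tr_i\|^2=4\|p_v\times r_i\|^2,\qquad\|R_e-R_e'\|_F^2=8\|p_v\|^2.$$
Summing with the weights, and using $\|p_v\|=\sin d$ and $W\le I_3$, proves the claims on $\|v-v'\|_k$. By (2),
$$\dot p=\tfrac12\,q\otimes\big(R_d(u-u')\big)\otimes q'^{-1}.$$
Since $d=\operatorname{dist}(p,\hat1)$, one has $|\dot d|\le\|\dot p\|=\frac12\|u-u'\|$.

2) Fix $q(0)$ and $T$. Map each continuous path in $\mathcal S^3$ to the solution of (2) driven by the input that the law assigns to it. By (5) and (8), two paths at distance $d(\cdot)$ have images whose distance at time $t\le T$ is at most
$$\mu([0,T])\int_0^t\max_{[0,s]}d\;ds.$$
Picard iteration gives existence and uniqueness, and Gronwall's inequality gives continuity in $q(0)$. The paths $q$ and $-q$ produce the same measurements, so both are solutions. Inequality (9) follows from (5) and (8).

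3) The formula for $\zeta$ is [1, Lemma 4.1], which draws on [3]. For any $a\in\mathbb R^3$, the Cauchy–Schwarz inequality gives
$$a^T(\zeta-\zeta')=\sum_ik_i\big(R_d(v_i-v_i')\big)^T(r_i\times a)\le\|v-v'\|_k\,(a^TWa)^{1/2}.$$
This proves the second inequality in (10). The first follows from $W\le I_3$.

4) The quaternion $q^{-1}\otimes(Wq_v)$ has scalar part $q_v^TWq_v$ and vector part $\zeta/2$. Hence
$$\tfrac12\,q\otimes\zeta=\operatorname{diag}(0,W)\,q-(q_v^TWq_v)\,q.$$
With this identity, differentiating $y/\|y\|$ along (11) gives (2) for $u=-\lambda z+\sigma$.

5) The argument uses positivity of the fundamental solution, as in nonoscillation theory [14]. Put $\Delta=\xi-\psi(\cdot\,;s)$, $\gamma=\dot\xi+\mu*\sin\xi\ge0$, and
$$c=1-\int_0^1\cos(\psi+\theta\Delta)\,d\theta\in[0,2].$$
Then $\dot\Delta+\mu*\Delta=\gamma+\mu*(c\Delta)$. The solution of $\dot\Delta+\mu*\Delta=f$ is $\Delta(0)\phi_1+\phi_1*f$ [18, Ch. 3]. Therefore
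$$\Delta=\Delta(0)\phi_1+\phi_1*\gamma+(\mu*\phi_1)*(c\Delta).$$
This linear Volterra equation has a nonnegative forcing term and a nonnegative, locally bounded kernel. Its Neumann series converges on bounded intervals and has only nonnegative terms. Hence $\Delta\ge0$. $\square$
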